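\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{A Type-by-Type Proof of the Convergence of Bayesian Nash Equilibria under Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huang and Zhu on two-player Bayesian games with finitely many actions, types in $[0,1]$, continuous utilities, and a continuous prior density with positive marginals. The theorem says that equilibria of the games with discretized types converge weakly, along a subsequence, to a Bayesian Nash equilibrium (BNE) of the original game. We check optimality one type at a time. For almost every type, an action played in the limit is played at infinitely many levels of discretization, so it is still a best response in the limit. The proof uses only Nash's theorem for finite games and basic facts about the Lebesgue integral. It also gives an explicit $\varepsilon$-BNE guarantee at each level.
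\end{abstract}

\section{Introduction}

In many Bayesian games \cite{harsanyi}, a player's private information is a real number, such as a cost or a valuation. A natural way to solve such a game is to replace the types by a finite grid, which raises the question of what the equilibria do as the grid is refined. Huang and Zhu \cite[Theorem 3]{hz} consider two players with finitely many actions, types in $[0,1]$, continuous utilities, and a continuous prior density with positive marginals. Their theorem states that a subsequence of the grid equilibria converges to a Bayesian Nash equilibrium (BNE). Following Owen \cite{owen}, they extend Helly's two theorems and then argue by contradiction, transferring a profitable deviation from the limit game to a fine grid.

A second route goes through the general theory of Milgrom and Weber \cite{mw} and Balder \cite{balder}. This theory gives existence under weaker hypotheses, and \cite{mw} also describes how equilibria vary with the game. Specialized to finite actions, it yields the shortest earlier argument that we know, which has four steps. One extracts weak limits of the strategies. One proves that the ex ante payoff is jointly continuous in the two strategies, which takes an argument because both converge only weakly. One passes to the limit in the ex ante equilibrium inequalities. Finally, one recovers optimality for almost every type by constructing a measurable deviation.

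In this paper, we keep the first step, which we prove in full, and replace the other three by one observation: \emph{for almost every type, an action played in the weak limit is played infinitely often along the sequence.} We can then fix a type and two actions and take the limit of an inequality between real numbers. That inequality is linear in the opponent's strategy, so it passes to the limit by the definition of weak convergence. The proof needs no joint continuity, no uniform convergence of integrals, and no deviation strategy.

The ingredients are classical, and our contribution is the short proof assembled from them. The observation above is an elementary case of the principle that a weak limit lies pointwise in the closed convex hull of the cluster points; see \cite{artstein,km,yannelis}. Related reasoning shows that best-response correspondences have closed graphs in the fixed-point proofs of Schmeidler \cite{schmeidler} and Kim and Yannelis \cite{ky}. Cluster points of approximate equilibria are used for games with nested information in \cite{jls}. The model and the discretization are those of \cite{hz}, but we use none of that paper's results. After the main theorem, we record a finite-level error bound and extend the argument to $N$ players with compact metric type spaces, two directions mentioned in \cite{hz}.

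\section{Bayesian Games with a Continuum of Types}
\label{sec:model}

In the game $\Gamma$, player $1$ observes a type $\theta\in[0,1]$ and chooses $x$ from a finite set $\X$. Player $2$ observes a type $\tau\in[0,1]$ and chooses $y$ from a finite set $\Y$. The types have a continuous joint density $b$ whose marginal densities $\bar b_1,\bar b_2$ are positive. The utilities $\bar u^{x,y}(\theta,\tau)$ and $\bar v^{x,y}(\theta,\tau)$ of the two players are continuous on $[0,1]^2$. As in \cite{hz}, we absorb the prior into the continuous functions $u^{x,y}:=b\,\bar u^{x,y}$ and $v^{x,y}:=b\,\bar v^{x,y}$.

A \emph{behavioral strategy} of player $1$ is a Borel map $f=(f^x)_{x\in\X}$ from $[0,1]$ to the probability vectors on $\X$. A behavioral strategy $g=(g^y)_{y\in\Y}$ of player $2$ is defined likewise. Put
\begin{equation}
\label{eq:UV}
U^x(\theta;g):=\sum_{y\in\Y}\int_0^1 u^{x,y}(\theta,\tau)g^y(\tau)\,d\tau,
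\qquad
V^y(\tau;f):=\sum_{x\in\X}\int_0^1 v^{x,y}(\theta,\tau)f^x(\theta)\,d\theta .
\end{equation}
Type $\theta$ expects the utility $U^x(\theta;g)/\bar b_1(\theta)$ from action $x$, and the positive denominator does not affect the ranking of actions. A mixed action is a best response exactly when every action in its support is one. The equilibrium notion of \cite[Definition 1]{hz} therefore reads as follows.

\begin{definition}[Bayesian Nash Equilibrium]
A pair $(f,g)$ of behavioral strategies is a BNE of $\Gamma$ if, for almost every $\theta$ and $\tau$ and for all $x,x'\in\X$ and $y,y'\in\Y$,
\begin{align}
f^x(\theta)>0\ &\Longrightarrow\ U^x(\theta;g)\ge U^{x'}(\theta;g),\label{eq:bne1}\\
g^y(\tau)>0\ &\Longrightarrow\ V^y(\tau;f)\ge V^{y'}(\tau;f).\label{eq:bne2}
\end{align}
\end{definition}

\subsection{Distributional Form}

The \emph{distributional form} of $(f,g)$ consists of the functions
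\begin{equation}
\label{eq:FG}
F^x(\theta):=\int_0^\theta f^x,\qquad G^y(\tau):=\int_0^\tau g^y .
\end{equation}
Player $1$'s ex ante payoff is
\begin{equation}
\label{eq:exante}
\sum_{x,y}\int_0^1\!\!\int_0^1 u^{x,y}(\theta,\tau)\,dG^y(\tau)\,dF^x(\theta)=\int_0^1\sum_x f^x(\theta)\,U^x(\theta;g)\,d\theta ,
\end{equation}
and player $2$'s is analogous. The pair is an \emph{$\varepsilon$-BNE} if neither player can raise this payoff by more than $\varepsilon$ by changing strategy. At a BNE, the integrand on the right of \eqref{eq:exante} is maximal almost everywhere. Hence a BNE also satisfies the ex ante equilibrium conditions, in the distributional form used in \cite{hz}.

\section{Weak Limits of Behavioral Strategies}

For behavioral strategies $f_n$ and $f$, we say that $f_n$ \emph{converges weakly} to $f$, and write $f_n\wto f$, if
\begin{equation}
\label{eq:weak}
\int_0^1\varphi f_n^x\longrightarrow\int_0^1\varphi f^x
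\quad\text{for every action $x$ and every bounded Borel function $\varphi$.}
\end{equation}
The first lemma is the usual selection argument in a Hilbert space.

\begin{lemma}[Selection]
\label{lem:select}
Every sequence $(f_n)$ of behavioral strategies has a subsequence that converges weakly to a behavioral strategy.
\end{lemma}

\begin{proof}
Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2[0,1]$. Since $\|f_n^x\|_2\le1$, a diagonal argument gives a subsequence along which $\langle f_n^x,e_j\rangle$ tends to a limit $c_j^x$ for all $x$ and $j$. Bessel's inequality gives $\sum_{j\le J}(c_j^x)^2\le1$ for every $J$, so $f^x:=\sum_j c_j^xe_j$ exists in $L^2$ and has norm at most $1$. Let $\varphi_J$ be the projection of $\varphi$ onto the span of $e_1,\dots,e_J$. Along the subsequence, $\langle f_n^x-f^x,\varphi_J\rangle\to0$, and so
\[
\limsup_n|\langle f_n^x-f^x,\varphi\rangle|\le2\|\varphi-\varphi_J\|_2 .
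\]
Letting $J\to\infty$ proves \eqref{eq:weak}. Taking $\varphi=\mathbf 1_E$ gives $\int_Ef^x\ge0$ and $\int_E\sum_xf^x=\int_E1$ for every Borel set $E$. Thus $f(\theta)$ is a probability vector for almost every $\theta$. Choose a Borel version of $f$, and let it play a fixed action on the exceptional null set.
\end{proof}

The second lemma is the observation announced in the introduction.

\begin{lemma}[No New Actions in the Limit]
\label{lem:support}
Suppose $f_n\wto f$. Then for almost every $\theta$ and every action $x$ with $f^x(\theta)>0$, we have $f_n^x(\theta)>0$ for infinitely many $n$.
\end{lemma}

\begin{proof}
For each $x$, let $Z$ be the Borel set of those $\theta$ with $f_n^x(\theta)=0$ for all large $n$. By \eqref{eq:weak} and bounded convergence, $\int_Zf^x=\lim_n\int_Zf_n^x=0$. So $f^x=0$ almost everywhere on $Z$.
\end{proof}

\section{Convergence of the Discretized Equilibria}

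In the level-$n$ game $\Gamma^n$, the two types are independent and uniform on $\{\frac1n,\dots,\frac nn\}$, and the utilities are the restrictions of $u^{x,y}$ and $v^{x,y}$ to this grid. Nash's theorem \cite{nash} states that a game with finitely many players and actions has a mixed equilibrium. Treating each of the $2n$ types as a player, we see that $\Gamma^n$ has a BNE.

For each $n$, fix an arbitrary BNE of $\Gamma^n$. Let $s_i^{x,n}$ be the probability that type $i/n$ of player $1$ plays $x$, and let $t_j^{y,n}$ be the probability that type $j/n$ of player $2$ plays $y$. The theorem concerns the functions
\begin{equation}
\label{eq:FnGn}
F_n^x(\theta):=\frac1n\sum_{i=1}^{\lfloor n\theta\rfloor}s_i^{x,n},
\qquad
G_n^y(\tau):=\frac1n\sum_{j=1}^{\lfloor n\tau\rfloor}t_j^{y,n}.
\end{equation}

Split $[0,1]$ into the cells $I_1=[0,\frac1n]$ and $I_i=(\frac{i-1}n,\frac in]$ for $2\le i\le n$. Define behavioral strategies of $\Gamma$ by $f_n^x:=s_i^{x,n}$ on $I_i$ and $g_n^y:=t_j^{y,n}$ on $I_j$. Let $\omega_n$ be the largest change in any $u^{x,y}$ or $v^{x,y}$ when each argument moves by at most $1/n$. By uniform continuity, $\omega_n\to0$.

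\begin{lemma}[Played Actions Are Nearly Optimal]
\label{lem:near}
For all $n$, all $\theta\in[0,1]$, and all $x,x'\in\X$,
\begin{equation}
\label{eq:near}
f_n^x(\theta)>0\ \Longrightarrow\ U^x(\theta;g_n)\ge U^{x'}(\theta;g_n)-2\omega_n .
\end{equation}
The symmetric statement holds for player $2$.
\end{lemma}

\begin{proof}
Let $\theta\in I_i$. In $\Gamma^n$, an action $z\in\X$ gives type $i/n$ the expected utility
\[
\frac1n\sum_{j,y}u^{z,y}\bigl(\tfrac in,\tfrac jn\bigr)\,t_j^{y,n}
=\sum_{j,y}\int_{I_j}u^{z,y}\bigl(\tfrac in,\tfrac jn\bigr)\,g_n^y(\tau)\,d\tau .
\]
This is within $\omega_n$ of $U^z(\theta;g_n)$, because $\sum_yg_n^y=1$. If $f_n^x(\theta)=s_i^{x,n}>0$, the displayed utility is maximized at $z=x$, and \eqref{eq:near} follows.
\end{proof}

We can now prove the theorem of Huang and Zhu.

\begin{theorem}[Convergence under Discretization]
\label{thm:main}
The game $\Gamma$ of Section \ref{sec:model} has a BNE in behavioral strategies. Moreover, for any choice of equilibria of the games $\Gamma^n$, there are levels $n_1<n_2<\cdots$ and a BNE $(f,g)$ of $\Gamma$ whose distributional form \eqref{eq:FG} satisfies
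\[
F^x(\theta)=\lim_{k\to\infty}F_{n_k}^x(\theta),\qquad
G^y(\tau)=\lim_{k\to\infty}G_{n_k}^y(\tau)
\]
for all $\theta,\tau\in[0,1]$, $x\in\X$, and $y\in\Y$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:select} twice to obtain levels $n_k$ with $f_{n_k}\wto f$ and $g_{n_k}\wto g$.

Apply Lemma \ref{lem:support} to $(f_{n_k})$, and fix $\theta$ outside its null set. Suppose $f^x(\theta)>0$, and let $x'\in\X$. Then $f_{n_k}^x(\theta)>0$ for infinitely many $k$, and for these $k$ Lemma \ref{lem:near} gives
\[
U^x(\theta;g_{n_k})\ge U^{x'}(\theta;g_{n_k})-2\omega_{n_k}.
\]
With $\theta$ fixed, each term of $U^x$ and $U^{x'}$ in \eqref{eq:UV} is the integral of some $g_{n_k}^y$ against a fixed bounded function. Letting $k\to\infty$ therefore gives $U^x(\theta;g)\ge U^{x'}(\theta;g)$. This proves \eqref{eq:bne1}, and \eqref{eq:bne2} is symmetric. So $(f,g)$ is a BNE.

Finally, $F_n^x(\theta)=\int_0^{\lfloor n\theta\rfloor/n}f_n^x$ is within $1/n$ of $\int_0^\theta f_n^x$. Taking $\varphi=\mathbf 1_{[0,\theta]}$ in \eqref{eq:weak} gives $F_{n_k}^x(\theta)\to F^x(\theta)$ for every $\theta$. The same argument applies to $G^y$.
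\end{proof}

\subsection{Computing an $\varepsilon$-BNE at a Finite Level}

The algorithm in \cite{hz} raises $n$ and tests each candidate for being an $\varepsilon$-BNE. Lemma \ref{lem:near} allows the level to be chosen in advance. A bound of the same kind, for Lipschitz games with continuous actions, appears in \cite[Lemma 4]{zch}.

\begin{proposition}[Finite-Level Guarantee]
For every $n$, the pair $(f_n,g_n)$ is a $2\omega_n$-BNE of $\Gamma$.
\end{proposition}

\begin{proof}
For any behavioral strategy $h$ of player $1$ and any $\theta$, Lemma \ref{lem:near} gives
\[
\sum_xf_n^x(\theta)U^x(\theta;g_n)\ge\max_xU^x(\theta;g_n)-2\omega_n\ge\sum_xh^x(\theta)U^x(\theta;g_n)-2\omega_n .
\]
Integrate over $\theta$ and use \eqref{eq:exante}. The argument for player $2$ is the same.
\end{proof}

For instance, if every $u^{x,y}$ and $v^{x,y}$ is $K$-Lipschitz in the maximum norm, it suffices to solve one game $\Gamma^n$ with $n\ge2K/\varepsilon$. The bound controls the gain from deviating, not the distance to an exact BNE.

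\subsection{More Players and Compact Type Spaces}

Consider $N\ge2$ players with finite action sets. Let player $i$'s type lie in a compact metric space $\Theta_i$ with a Borel probability measure $\mu_i$. Assume that the utilities are continuous, and that the prior has a continuous density with respect to $\mu_1\otimes\cdots\otimes\mu_N$, with positive marginal densities. Absorb the density into the utilities as before.

Let $\pi_{i,n}:\Theta_i\to\Theta_i$ be Borel maps with finite range that converge uniformly to the identity. In the level-$n$ game, the types are independent, and player $i$'s type is distributed as the image of $\mu_i$ under $\pi_{i,n}$. Fix any BNE of this finite game, and let $f_{i,n}(\theta_i)$ be the mixed action that it assigns to the type $\pi_{i,n}(\theta_i)$. Weak convergence now means \eqref{eq:weak} with $\mu_i$ in place of Lebesgue measure.

\begin{proposition}[$N$-Player Extension]
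Under these assumptions, there is a subsequence along which every $f_{i,n}$ converges weakly to a behavioral strategy, and the limit along any such subsequence is a BNE.
\end{proposition}

\begin{proof}
Each $L^2(\mu_i)$ has a finite or countable orthonormal basis, so Lemmas \ref{lem:select} and \ref{lem:support} hold with the same proofs. Let $\omega_n\to0$ be the supremum of the change in any utility when the maps $\pi_{i,n}$ are applied to the types. The proof of Lemma \ref{lem:near} applies to every type whose cell, that is, its fiber under $\pi_{i,n}$, has positive measure. The remaining cells, over all $n$, form a null set.

The proof of Theorem \ref{thm:main} then applies once we know that the payoff of a fixed type from a fixed action converges. This payoff is a finite sum of integrals of the form
\[
\int\varphi(\theta_1,\dots,\theta_m)\prod_{j=1}^mh_{j,n}(\theta_j)\,d\mu_1\cdots d\mu_m .
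\]
Here the opponents are numbered $1,\dots,m$, the function $\varphi$ is bounded and Borel, and each $h_{j,n}$ is an action probability with weak limit $h_j$. We show by induction on $m$ that such an integral converges to the one with each $h_{j,n}$ replaced by $h_j$ (compare the product theorem in \cite{balder}).

The case $m=1$ is \eqref{eq:weak}. For $m>1$, let $\Phi_n(\theta_m)$ and $\Phi(\theta_m)$ be the integrals of $\varphi\prod_{j<m}h_{j,n}$ and $\varphi\prod_{j<m}h_j$ over the first $m-1$ variables. These functions are uniformly bounded, and $\Phi_n\to\Phi$ pointwise by induction. Hence
\[
\Bigl|\int(\Phi_nh_{m,n}-\Phi h_m)\,d\mu_m\Bigr|
\le\int|\Phi_n-\Phi|\,d\mu_m+\Bigl|\int\Phi\,(h_{m,n}-h_m)\,d\mu_m\Bigr|\longrightarrow0
\]
by bounded convergence and \eqref{eq:weak}.
\end{proof}

\end{document}
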